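# How Accurate Must an Imperfect Prior Be? A Threshold for Weakly Coupled Equal-Variance Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn how much to trust a causal prior come with bounds on the harm a bad prior can do. We ask how accurate a prior must be before any method can use it to learn every edge weight from few samples. The model is a linear Gaussian DAG on $d$ variables with unit noise variances, in-degree at most $k\ge2$ and out-degree at most $q$. Weights are bounded by a small constant depending only on $k$ and $q$, and may be arbitrarily close to zero. The prior is the adjacency matrix with each entry flipped independently with probability $p\le1/2$.

If $p\le 1/(64\sqrt{kq})$, then $O(\beta^{-4}\log^6d)$ samples suffice to estimate all weights within $\beta$. If $p\ge1/\sqrt q$ and $\beta$ is small, every estimator needs $\Omega(\beta^{-4}d^{\gamma})$ samples for some $\gamma=\gamma(p)>0$, even when $p$ is known. For fixed in-degree, the sample complexity therefore passes from polylogarithmic to at least polynomial at an error rate of order $q^{-1/2}$. The upper bound uses an exhaustive search that needs no estimate of $p$ and allows reliability to vary between entries.

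## 1 Introduction

A causal graph supplied by an expert or a language model is wrong in some of its entries. Shan and Zhou [1] propose PRCD-MAP, which learns a trust level for each entry and propagates it through neighborhoods of the prior graph. They study an equal-variance linear model with $T$ observations and a prior whose entries are correct with probability $\mathrm{acc}$. They state a $T^{-1/2}$ estimation rate and a safety bound of order $\mathrm{acc}(1-\mathrm{acc})d^2/T$. These statements leave open how much the best possible use of the prior could achieve.

We study this question for the largest error in an edge weight. This loss charges for reversing a strong edge but not for missing a negligible one, so it needs no minimum edge strength. The value of the prior then has a threshold in $p=1-\mathrm{acc}$.

The contributions are:

- **An accurate prior gives polylogarithmic sample complexity (Theorem 1).** For bounded degrees, small weights and $p\le1/(64\sqrt{kq})$, all weights can be estimated within $O((\log^6d/T)^{1/4})$. The estimator counts disagreements with the prior on connected pieces of a candidate graph.
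- **No trust mechanism achieves this for $1/\sqrt q\le p\le1/2$ (Theorem 2).** The worst-case error of every estimator is then at least of order $(d^\gamma/T)^{1/4}$, capped at the weight bound. The examples have in-degree two. Hence every fixed accuracy below one fails once the out-degree is large enough.
- **A dimension-free stability inequality (Proposition 4).** Two bounded-degree, small-weight DAGs with nearly equal precision matrices have nearly equal weights, unless their reversed edges dominate a large connected subgraph.

## 2 Related Work

Equal noise variances make a linear Gaussian DAG identifiable [2]. With bounded degrees and weights, exact recovery takes $O(\log d)$ samples when all nonzero weights exceed a fixed $\beta_{\min}$ [3, 4, 5]. Daskalakis, Kandiros and Yao [5] show that a factor $\beta_{\min}^{-4}$ is necessary. Theorem 2(a) is that known obstruction with a prior added. The effects of weak edges on structure learning and on later inference are studied in [6, 7].

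**Imperfect priors.** Besides [1], guarantees are available for advice that reduces the number of interventions [8], for advice that reorders independence tests [9], and for Bayesian priors centered on an erroneous DAG [10]. We know of no earlier accuracy threshold for the estimation problem considered here.

**Techniques.** Our lower bound hides a planted subtree. It uses the second-moment approach to planted paths of Arias-Castro, Candès, Helgason and Zeitouni [11], together with covered edge reversals [12]. A noise threshold near the inverse square root of the degree also occurs in searching a tree with faulty advice [13]. The union bound over subtrees is a Peierls-type argument. The formula $\log(1-\rho^2)$ for a change in log residual variance is standard (see [6, Eq. (1)]).

## 3 The Accuracy Threshold

### 3.1 Problem Formulation

We use the model of [1] with Gaussian noise and no lags. The data are $T$ independent copies of
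$$x=W^\top x+z,\qquad z\sim N(0,I_d).$$
The precision matrix is $\Theta(W)=(I-W)(I-W)^\top$ and the covariance is $\Sigma(W)=\Theta(W)^{-1}$.

Let $\mathcal W=\mathcal W(d,k,q,b)$ be the set of matrices $W$ with $\|W\|_{\max}:=\max_{ij}|W_{ij}|\le b$ whose support is a DAG with in-degree at most $k$ and out-degree at most $q$. Write $A_{ij}(W)=\mathbf 1\{W_{ij}\neq0\}$.

**Assumption 1 (Flip prior).** The prior $P\in\{0,1\}^{d\times d}$ is independent of the data. The events $\{P_{ij}\ne A_{ij}(W)\}$, $i\ne j$, are independent with probabilities $p_{ij}$.

The binary flip model of [1] is the case $p_{ij}\equiv p=1-\mathrm{acc}$.

### 3.2 Testing the Prior on Subtrees

Put $p_0=1/(64\sqrt{kq})$. Let $\mathcal T$ be a rooted subtree of the skeleton of a candidate $W'$. Let $\mathrm{out}(\mathcal T)$ and $\mathrm{in}(\mathcal T)$ count its edges that point away from and toward the root. Let $e(\mathcal T)$ count the ordered pairs $(i,j)$ such that $\{i,j\}$ is an edge of $\mathcal T$ and $P_{ij}\ne A_{ij}(W')$.

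**Definition 1 (Estimator).** A candidate $W'\in\mathcal W$ *fits* if $\|\Sigma(W')-\widehat\Sigma\|_{\max}\le24\sqrt{\log d/T}$, where $\widehat\Sigma=T^{-1}\sum_tx_tx_t^\top$. It *passes* if every rooted subtree of its skeleton satisfies
$$p_0^{-e(\mathcal T)}\le d^2\,(32q)^{\mathrm{out}(\mathcal T)}(32k)^{\mathrm{in}(\mathcal T)}.\tag{1}$$
The estimator $\widehat W$ is any candidate that fits and passes. If there is none, it is any candidate that fits, and failing that it is $0$.

The asymmetry in (1) produces the square root in the threshold. An edge reversed between two candidates points outward in only one of them, so it receives the allowance $q$ only once. It always causes two disagreements with the prior in total.

### 3.3 Theoretical Properties

All proofs are in Appendix A. Below, $c_0>0$ is an absolute constant and $C$ depends only on $k$ and $q$.

**Theorem 1 (Estimation with an accurate prior).** Let $d\ge2$, $b\le c_0(k+q)^{-8}$ and $W\in\mathcal W$.

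(a) Under Assumption 1 with all $p_{ij}\le p_0$, with probability at least $1-3/d$,
$$\|\widehat W-W\|_{\max}\le C\Big(\frac{\log^6d}{T}\Big)^{1/4}.$$

(b) For an arbitrary prior, with probability at least $1-1/d$, the excess prediction risk on a fresh sample satisfies $\mathbb E_x\|x-\widehat W^\top x\|^2-d\le Cd\log d/T$.

**Theorem 2 (Lower bound for all estimators).** Let $d\ge4$, $k\ge2$, $q\ge 1$ and $0<b\le1$. Let Assumption 1 hold with $p_{ij}\equiv p\in(0,1/2]$, and put $\kappa=\frac1{p(1-p)}-3$. There is $c=c(p)>0$ such that, for every estimator $\widetilde W$ based on the data, the prior and $p$, some $W\in\mathcal W$ satisfies
$$\mathbb P\Big(\|\widetilde W-W\|_{\max}\ge c\min\{b,\,(d^\gamma/T)^{1/4}\}\Big)\ge1-e^{-c\sqrt d}.$$

(a) This always holds with $\gamma=0$.

(b) If $\kappa^2<q-1$, it holds with some $\gamma=\gamma(p)>0$. The condition is met whenever $p\ge1/\sqrt q$.

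For example, (b) applies at $\mathrm{acc}=0.6$ when $q\ge3$, and at $\mathrm{acc}=0.9$ when $q\ge67$. Combining the two theorems gives the threshold.

**Corollary 3 (Accuracy threshold).** Fix $k\ge2$, $q\ge4$, $0<b\le c_0(k+q)^{-8}$ and $p_{ij}\equiv p\in(0,1/2]$. Let $T^\star$ be the least sample size at which some estimator has error at most $\beta$ with probability at least $2/3$ throughout $\mathcal W$. For $0<\beta<cb$ and large $d$,
$$T^\star=O(\beta^{-4}\log^6d)\ \text{ if }p\le\frac1{64\sqrt{kq}},\qquad T^\star=\Omega(\beta^{-4}d^{\gamma})\ \text{ if }p\ge\frac1{\sqrt q}.$$

Theorem 1 rests on a deterministic inequality. For $W,W'\in\mathcal W$, let $H$ be the intersection of their skeletons. Color an edge of $H$ *red* if its directions in $W$ and $W'$ differ, and *blue* otherwise. Put $a=\lceil\log_2(32(k+q))\rceil$. Call $H$ *$m$-sparse* if every subtree with $r$ red and $n$ blue edges has $r\le an+m$.

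**Proposition 4 (Stability).** If $b\le c_0(k+q)^{-8}$ and $H$ is $m$-sparse for some $m\ge1$, then
$$\|W-W'\|_{\max}^2\le C\,m^{5/2}\,\|\Theta(W)-\Theta(W')\|_{\max}.$$

*Remark 1 (Relation to the rate in [1]).* For large $T$, the examples for Theorem 2(a) are disjoint edges with weights of order $T^{-1/4}$. For fixed $d$ they satisfy conditions (i)–(iii) of Assumption 1 in [1]. Thus no estimator attains the $T^{-1/2}$ rate of [1, Theorem 1] uniformly under those conditions when $1/2\le\mathrm{acc}<1$. This does not contradict a pointwise rate for fixed $W$.

## 4 Conclusion and Limitations

For weakly coupled equal-variance models of fixed in-degree, the error rate that a prior can afford has order $q^{-1/2}$. Sufficiently far below this level, counting errors on subtrees gives polylogarithmic sample complexity. Above it, polynomially many samples are needed however trust is assigned.

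**Limitations.**

- (i) Theorem 1 needs small weights, and $c_0$ is very small.
- (ii) The two thresholds differ by the factor $64\sqrt k$. The exponents $6$ and $\gamma$ are not optimized.
- (iii) We give no polynomial-time algorithm.
- (iv) Theorem 1 assumes independent, unstandardized Gaussian samples with unit noise variance. Theorem 2 also applies to larger model classes and to standardized data.
- (v) The lower bound is a worst case. The graphs in Theorem 2(b) have tuned weights and some very weak edges, so the theorem says nothing about typical benchmarks.

## Appendix A: Theoretical Analysis and Proofs

### A.1 Notation and Preliminaries

Absolute values of matrices, and the relation $\le$ between matrices, are entrywise. Put
$$\nu=k+q,\quad M=8a,\quad\Lambda=(9a\nu)^2,\quad\lambda=\Lambda^3,\quad\mu=2\lambda,\quad\varepsilon=4\mu\nu b.$$
Since $a=O(\log\nu)$, we can choose $c_0$ so that $b\le c_0\nu^{-8}$ implies $\varepsilon\le1/(150\sqrt M)$. We assume this in Sections A.2–A.4.

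On a connected graph, call a positive vertex function $\psi$ *admissible* if $\psi(i)\le\lambda\psi(j)$ for all adjacent $i,j$. Define
$$\omega_{ij}=(\psi(i)+\psi(j))\,\mu^{(\mathrm{dist}(i,j)-1)_+},\qquad\|F\|_\omega^2=\sum_{ij}F_{ij}^2\,\omega_{ij}.$$
We use two facts:

- **(W1)** $\omega_{ij}$ is at least the sum of $\psi$ along a shortest path from $i$ to $j$. This follows from $n\lambda^{n-1}\le\mu^{n-1}$.
- **(W2)** Replacing $i$ or $j$ by a neighbor changes $\omega_{ij}$ by a factor of at most $\lambda\mu\le\mu^2$.

### A.2 Supporting Lemmas

**Lemma 5 (Subtree test).**

(a) Under Assumption 1 with all $p_{ij}\le p_0$, the true $W$ passes with probability at least $1-2/d$.

(b) If $W$ and $W'$ both pass, then $H$ is $(2\log_2d)$-sparse.

*Proof.* (a) Each edge involves two entries of $P$, so $\mathbb E\,p_0^{-e(\mathcal T)}\le4^{\mathrm{out}(\mathcal T)+\mathrm{in}(\mathcal T)}$. By Markov's inequality, $\mathcal T$ violates (1) with probability at most $d^{-2}(8q)^{-\mathrm{out}(\mathcal T)}(8k)^{-\mathrm{in}(\mathcal T)}$.

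Sum $(8q)^{-\mathrm{out}}(8k)^{-\mathrm{in}}$ over the subtrees of depth at most $n$ with a given root, and let $g_n$ be the maximum over roots. Then $g_0=1$, and decomposing at the root gives
$$g_n\le\Big(1+\frac{g_{n-1}}{8q}\Big)^q\Big(1+\frac{g_{n-1}}{8k}\Big)^k\le e^{g_{n-1}/4}.$$
Hence $g_n\le2$ for all $n$. A union bound over the $d$ roots proves (a).

(b) Root a subtree of $H$ anywhere, and multiply the inequalities (1) for $W$ and $W'$. Each red edge contributes two disagreements in total, and it points outward in exactly one candidate. Therefore
$$(4096kq)^r\le d^4(1024kq)^r(32\nu)^{2n},$$
which gives $r\le an+2\log_2d$. ∎

The next lemma constructs a weight concentrated near a given vertex. Along any sequence of distinct vertices, the red pairs are then controlled by the other pairs.

**Lemma 6 (Localizing weight).** Let $H$ be connected and $m$-sparse, with $m\ge1$ and degrees at most $\nu$. For each vertex $o$ there are an admissible $\psi$ and a function $\chi\ge0$ such that
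$$\sum_i(\psi(i)+\chi(i))\le Cm^{5/2}\psi(o),\tag{2}$$
and every sequence $i_0,i_1,\dots$ of distinct vertices satisfies
$$\sum_{s:\,\{i_s,i_{s+1}\}\text{ red}}\omega_{i_si_{s+1}}\le5M\sum_{\text{other }s}\omega_{i_si_{s+1}}+\chi(i_0).\tag{3}$$
Consecutive vertices need not be adjacent.

*Proof.* **Step 1: The core.** Among subtrees containing $o$, choose one that maximizes $r-2an$, and let $V$ be its vertex set. Comparison with the one-vertex tree gives $2an\le r\le an+m$, so $|V|\le4m$. We also have:

> $(*)$ If a connected subgraph meets $V$ in exactly one vertex, has at most $n$ blue edges, and contains a red forest with $r$ edges, then $r\le2an$.

Otherwise we could extend the forest to a spanning tree of the subgraph and attach it to the chosen tree, contradicting maximality. In particular, no red edge leaves $V$.

**Step 2: Levels.** Call a subtree *dense* if it avoids $V$ and has $r\ge Mn$. A *chain* starts in $V$ and makes moves of two kinds. Crossing an edge costs $1$, and jumping between two vertices of a dense tree costs $0$. Let the *level* $\ell(i)$ be the least cost of reaching $i$.

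The level vanishes exactly on $V$ and changes by at most $1$ across an edge. It is constant on dense trees and across red edges.

We claim that $i$ can be reached from $V$ by a path with at most $2\ell(i)$ blue edges. Take a cheapest chain with the fewest moves. It meets $V$ only at its start. List the dense trees it uses in order. Two trees that are not consecutive in this list are disjoint, since a common vertex would shorten the chain.

Let $R$ be the sum of their red edge counts. Either the odd-indexed or the even-indexed trees contain a red forest with at least $R/2$ edges. The union of all trees and edges used by the chain has at most $\ell(i)+R/M$ blue edges. By $(*)$, $R/2\le2a\ell(i)+R/4$. Thus $R\le M\ell(i)$, which proves the claim.

**Step 3: Volume growth.** Suppose the fewest blue edges on a path from $V$ to $i$ is $n\ge1$. Such a path visits $n$ distinct components $C_1,\dots,C_n$ of the red subgraph outside $V$, where isolated vertices count as components. By $(*)$, $\sum_j(|C_j|-1)\le2an$.

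Number the vertices of each red component from $0$. Then $i$ is determined by three things: the starting vertex, $n$ choices among at most $\nu$ edges, and the numbers of the last vertices visited in $C_1,\dots,C_n$. These numbers sum to at most $2an$. So there are at most $|V|\nu^n\binom{2an+n}{n}\le|V|(9a\nu)^n$ such vertices. With Step 2,
$$\#\{i:\ell(i)\le t\}\le2|V|\Lambda^t.$$

Let $t_0\ge0$ be the least integer with $\lambda^{t_0}\ge|V|$, and set
$$\psi(i)=\lambda^{-|\ell(i)-t_0|},\qquad\chi(i)=2\cdot\mathbf 1\{\ell(i)\le t_0\}+M\ell(i)\psi(i).$$
Then $\psi$ is admissible and $\Lambda^{t_0}\le\Lambda|V|^{1/3}$. Summing over levels gives
$$\sum_i(\psi(i)+\chi(i))\le C|V|\Lambda^{t_0}(1+t_0)\le C|V|^{3/2}.$$
Since $\psi(o)\ge1/(\lambda|V|)$, this proves (2).

**Step 4: The path inequality.** Turn the sequence into a walk by replacing each consecutive pair that is not a red edge by a shortest path. Call the inserted steps *secondary* and the remaining steps *primary*. The primary steps form a red forest.

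Give a step $\{u,v\}$ the weight $\psi(u)+\psi(v)$. The left side of (3) is the total primary weight. By (W1), the total secondary weight $\sigma$ is at most twice the sum on the right side of (3).

Cut the walk into segments at the steps that change the level. These cut steps are all secondary. Consider a segment at level $t\ge1$ with $r$ primary and $n$ secondary steps.

- Suppose it is the whole walk. Join $i_0$ to $V$ as in Step 2. Then $(*)$ gives $r\le2a(n+2t)$, so the primary weight is at most $2a\sigma+Mt\psi(i_0)$.
- Otherwise add one adjacent cut step to it. If the result meets $V$, then $(*)$ gives $r\le2a(n+1)$. If not, take a spanning tree containing its primary steps. This tree is not dense, because it contains two levels. In both cases $r\le M(n+1)$.

Each cut step is added to at most two segments, one at each end. Hence the primary weight at positive levels is at most $2M\sigma+M\ell(i_0)\psi(i_0)$.

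At level $0$ there are fewer than $|V|$ primary steps, of total weight at most $2$. If $\ell(i_0)\le t_0$, the first term of $\chi(i_0)$ covers them. If $\ell(i_0)>t_0$ and the walk reaches level $0$, it has a cut step ending at level $t_0$, so $\sigma\ge1$.

Altogether the primary weight is at most $(2M+2)\sigma+\chi(i_0)$. Since $4M+4\le5M$, (3) follows. ∎

### A.3 Proof of Proposition 4 (Stability)

Let $\xi=\|\Theta(W)-\Theta(W')\|_{\max}$, and note that $\xi\le1$. We represent the difference between the models by an acyclic flow that is conserved up to $O(\xi)$ and carried mostly by red edges. Lemma 6 then bounds the flow.

**Step 1: Reduction to short-range matrices.** Let $S^0=|W|+|W|^\top+|W'|+|W'|^\top$. Each row has at most $2\nu$ nonzero entries, all at most $2b$. If $i\ne j$ are not adjacent in $H$, at most one of the four terms is nonzero at $(i,j)$. Comparing the two precision matrices at this entry gives $S^0_{ij}\le\xi+((S^0)^2)_{ij}$.

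Let $s_n$ be the largest entry of $S^0$ over pairs at $H$-distance at least $n$, or $0$ if there are none. Then $s_1\le2b$ and, for $n\ge2$,
$$s_n\le\xi+2\nu\max_{1\le l<n}s_ls_{n-l}.$$
Put $\theta=8\nu b$. By induction, $s_n\le\max\{2\xi,\theta^n/(4\nu)\}$. Indeed, $2\nu s_ls_{n-l}\le\xi$ if either factor is at most $2\xi$, and otherwise $2\nu s_ls_{n-l}\le\theta^n/(8\nu)$.

Obtain $U,U'$ from $W,W'$ by deleting the entries at which $S^0_{ij}\le2\xi$. Both are block diagonal over the components of $H$. Fix a vertex $o$, restrict everything to its component, and take $\psi,\chi$ from Lemma 6. Define
$$S=|U|+|U|^\top+|U'|+|U'|^\top,\qquad\Delta=U-U',$$
$$D=|\Delta|+|\Delta|^\top,\qquad E=\Theta(U')-\Theta(U).$$

Since $\mu\theta=2\varepsilon\le1$, the decay bound gives $\sum_jS_{ij}\mu^{\mathrm{dist}(i,j)}\le\varepsilon$ for every $i$. The symmetric matrix $(S_{ij}\mu^{\mathrm{dist}(i,j)})$ therefore has operator norm at most $\varepsilon$. By (W2), every matrix $F$ satisfies
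$$\|SF\|_\omega\le\varepsilon\|F\|_\omega,\qquad\|FS\|_\omega\le\varepsilon\|F\|_\omega.\tag{4}$$

The deletion changes each precision entry by at most $2\xi+4\nu b\xi\le3\xi$, so $\|E\|_{\max}\le7\xi$. Each row of $E$ has at most $4\nu^2$ nonzero entries, and $|E|\le S+S^2$. Hence
$$\|E\|_{\rm op}\le28\nu^2\xi,\qquad\|E\|_\omega^2\le14\xi(\varepsilon+\varepsilon^2)\sum_i\psi(i)\le\xi\sum_i\psi(i).\tag{5}$$

**Step 2: Red edges control the other entries.** We have $E=\Delta+\Delta^\top-\Delta U^\top-U'\Delta^\top$. Thus
$$|\Delta+\Delta^\top|\le Z:=|E|+DS+SD,\qquad\|Z\|_\omega\le\|E\|_\omega+2\varepsilon\|D\|_\omega.$$
Unless $\{i,j\}$ is red, one of $\Delta_{ij},\Delta_{ji}$ is zero. If it is red with $W_{ij}\ne0$, then $D_{ij}=|U_{ij}|+|U'_{ji}|$ and $\Delta_{ij}+\Delta_{ji}=U_{ij}-U'_{ji}$. Therefore
$$D_{ij}\le Z_{ij}\ \text{ off red edges},\qquad D_{ij}\le2|U_{ij}|+Z_{ij}\ \text{ on red edges with }W_{ij}\ne0.\tag{6}$$

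**Step 3: The flow.** Take topological orders $\pi$ of $W$ and $\pi'$ of $W'$. Transform $\pi$ into $\pi'$ by adjacent transpositions, swapping each inverted pair exactly once. Every red pair is swapped.

Suppose $j$ moves ahead of $i$. Let $\rho$ be their partial correlation given the variables preceding both, computed under $U$. Set $J_{ij}=-\log(1-\rho^2)$, and let all other entries of $J$ be zero. Then $J\ge0$. Its support is acyclic because it follows $\pi$.

This swap lowers the log variance of $x_i$ given its predecessors by $J_{ij}$, and raises that of $x_j$ by $J_{ij}$. These log variances all start at $0$, so
$$\sum_j(J_{ji}-J_{ij})=\log\mathrm{Var}_U(x_i\mid\text{predecessors in }\pi').$$
Under $U'$ this conditional variance is $1$.

Both precision matrices have spectrum in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. Each is therefore at most $1+2\|E\|_{\rm op}$ times the other in the positive semidefinite order. The same comparison holds for the covariances, and hence for conditional variances. By (5), the net outflow at each vertex is at most $C\xi$.

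A nonnegative acyclic flow is a sum of path flows, where the paths starting at a vertex have total value equal to the positive part of its net outflow. Apply (3) to each path. Let $\mathcal J_{\rm red}$ and $\mathcal J_{\rm oth}$ be the sums of $J_{ij}\omega_{ij}$ over red pairs and over all other pairs. Then
$$\mathcal J_{\rm red}\le5M\mathcal J_{\rm oth}+C\xi\sum_i\chi(i).\tag{7}$$

**Step 4: Comparing the flow with the weights.** At the swap of $i$ and $j$, let $Q$ consist of $i$, $j$ and their predecessors. Let $\Gamma$ be the precision matrix of $x_Q$ under $U$. Its spectrum lies in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$, and $\rho^2=\Gamma_{ij}^2/(\Gamma_{ii}\Gamma_{jj})$. Hence
$$\Gamma_{ij}^2/2\le J_{ij}\le2\Gamma_{ij}^2.\tag{8}$$
Let $N=I-\Theta(U)$, and let $\Pi$ project onto the coordinates outside $Q$. Expanding the Schur complement gives
$$-\Gamma_{ij}=\sum_{n\ge0}\big(N(\Pi N)^n\big)_{ij}.\tag{9}$$

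Let $U^\circ$ keep the entries of $U$ at which $U'$ is also nonzero, and put $N^\circ=I-\Theta(U^\circ)$. The edges of $U^\circ$ are never swapped, so the current order is topological for $U^\circ$ and $U^\circ_{ij}=0$. Under $U^\circ$, the precision matrix of $x_Q$ is therefore $\Theta(U^\circ_{QQ})$. Since $j$ is last in $Q$ before the swap, its $(i,j)$ entry is $-U^\circ_{ij}=0$. So the series (9) vanishes when $N$ is replaced by $N^\circ$.

With $F=U-U^\circ$ we have $|F|\le|\Delta|$ and $(F+F^\top)_{ij}=U_{ij}$. Moreover,
$$N-N^\circ=F+F^\top-FU^\top-U^\circ F^\top.$$
Both $|N|$ and $|N^\circ|$ are at most $G:=S+S^2$. Subtract the two series and telescope each product. This gives
$$|\Gamma_{ij}+U_{ij}|\le Y_{ij},\qquad Y:=\sum_{s,t\ge0}G^s(D+DS+SD)G^t-D.\tag{10}$$
The matrix $Y$ is symmetric and does not depend on the swap. By (4),
$$\|Y\|_\omega\le\Big(\frac{1+2\varepsilon}{(1-\varepsilon-\varepsilon^2)^2}-1\Big)\|D\|_\omega\le5\varepsilon\|D\|_\omega.$$

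**Step 5: Final assembly.** On swapped pairs that are not red, $|U_{ij}|\le D_{ij}\le Z_{ij}$. So (8) and (10) give
$$\sqrt{\mathcal J_{\rm oth}}\le\|Z+Y\|_\omega\le\|E\|_\omega+7\varepsilon\|D\|_\omega.$$
On red pairs, (6) and (10) give $D_{ij}\le2|\Gamma_{ij}|+2Y_{ij}+Z_{ij}$. Elsewhere $D_{ij}\le Z_{ij}$. Hence, by (8),
$$\|D\|_\omega\le4\sqrt{\mathcal J_{\rm red}}+\|E\|_\omega+12\varepsilon\|D\|_\omega.$$
Combining these bounds with (5) and (7),
$$\|D\|_\omega\le(28\sqrt{5M}+12)\,\varepsilon\,\|D\|_\omega+C\Big(\xi\sum_i(\psi(i)+\chi(i))\Big)^{1/2}.$$
The first coefficient is at most $1/2$. By (2), $\|D\|_\omega^2\le C\xi m^{5/2}\psi(o)$. Since $\omega_{oj}\ge\psi(o)$, we get $D_{oj}^2\le C\xi m^{5/2}$ for all $j$.

The vertex $o$ was arbitrary, and the deleted entries were at most $2\xi\le2\sqrt\xi$. This proves the proposition. ∎

### A.4 Proof of Theorem 1 (Estimation with an Accurate Prior)

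Both bounds are trivial for $T<\log d$, so assume $T\ge\log d$.

**Step 1: The truth fits.** By [14, Lemma 1], $|\chi^2_T/T-1|\le2\sqrt{t/T}+2t/T$ with probability at least $1-2e^{-t}$. Apply this with $t=4\log d$ to the $d^2$ variables $x_i$ and $x_i\pm x_j$, $i<j$. Since $\Sigma_{ii}\le2$, polarization shows that $W$ fits with probability at least $1-1/d$.

On this event $\widehat W$ also fits. The precision matrices in $\mathcal W$ have absolute row sums at most $2$, and
$$\Theta(\widehat W)-\Theta(W)=\Theta(\widehat W)\big(\Sigma(W)-\Sigma(\widehat W)\big)\Theta(W).$$
Thus $\|\Theta(\widehat W)-\Theta(W)\|_{\max}\le192\sqrt{\log d/T}$.

**Step 2: Part (a).** By Lemma 5(a), with probability at least $1-3/d$ the truth both fits and passes. Then $\widehat W$ does too. Lemma 5(b) and Proposition 4 give $\|\widehat W-W\|_{\max}^2\le C\log^3d/\sqrt T$.

**Step 3: Part (b).** The eigenvalues $y_i$ of $\Sigma(W)^{1/2}\Theta(\widehat W)\Sigma(W)^{1/2}$ lie in $[1/2,2]$. Their product is $1$ by acyclicity. So the excess risk is
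$$\sum_i(y_i-1-\log y_i)\le\sum_i(y_i-1)^2\le4\|\Theta(\widehat W)-\Theta(W)\|_F^2.$$
The last matrix has at most $4\nu^2d$ nonzero entries, and Step 1 bounds each of them. ∎

### A.5 Proof of Theorem 2 (Lower Bound)

We construct graphs in which reversing one strong edge is offset by reversing hidden subtrees. Binary splitting spreads the change in variance until the data miss it. Random routing between the splits hides it from the prior.

We prove (b) first. If $p\ge q^{-1/2}$, then $1\le\kappa\le1/p-1\le\sqrt q-1$, so $\kappa^2<q-1$. Set
$$B=\lfloor\kappa^2\rfloor+1,\qquad\vartheta=\kappa^2/B<1,\qquad K=2/(1-\vartheta).$$
Then $2\le B\le q-1$. Choose an integer $L\ge1$ with $\vartheta^L\kappa^5K\le1/2$. These constants depend only on $p$.

**Step 1: Two exact reversals.** First, let $x_i$ have variance $v>1$, and let $x_j=\sqrt{1-1/v}\,x_i+z_j$. Then $x_j$ also has variance $v$. So the same joint law arises with $i$ and $j$ exchanged.

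Second, let $w>1$ and $s=\sqrt{w-1}$. The following two systems define the same law.

- *Fork:* $x_y\sim N(0,w^2)$, $\;x_u=\frac sw x_y+z_u$, $\;x_{u'}=\frac s{\sqrt w}(x_y-sx_u)+z_{u'}$.
- *Collider:* $x_u,x_{u'}$ are independent $N(0,w)$, and $x_y=sx_u+\frac s{\sqrt w}x_{u'}+z_y$.

To check this, start from the collider. Then $\mathrm{Var}\,x_y=s^2w+s^2+1=w^2$ and $\mathrm{Cov}(x_y,x_u)=sw$. The variable $x_y-sx_u$ is independent of $x_u$, has variance $w$, and has covariance $s\sqrt w$ with $x_{u'}$. The two regressions in the fork follow, and both have residual variance $w-s^2=1$.

**Step 2: Modules.** Fix an integer $h\ge0$ and $f\in(0,b^2]$. Put $v_t=\exp(f2^{-t})$ and $r_t=\sqrt{1-1/v_t}$, so that $v_t=v_{t+1}^2$.

A stage-$h$ module is a single vertex. For $t<h$, a stage-$t$ module starts with a complete $B$-ary tree of depth $L$ whose edges have weight $r_t$. Each leaf $y$ is joined, as in Step 1 with $w=v_{t+1}$, to the roots $u,u'$ of its own two stage-$(t+1)$ modules. A module has the following states.

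- In the *down state*, all tree edges point away from the root and all junctions are forks.
- To form an *up state*, choose a leaf and reverse the path from the root to it. Replace its fork by the collider, and put its two submodules in up states. Everything else stays down.

An up state thus selects $2^h$ stage-$h$ vertices, which we call its *terminals*. In a *random* up state, all leaves are chosen uniformly and independently.

A *gadget* consists of two stage-$0$ modules with roots $o,o'$. With sign $+$, the first module is in a random up state, the second is down, and there is an edge $o\to o'$ of weight $r_0$. With sign $-$, the roles are exchanged.

These graphs have in-degree at most $2$ and out-degree at most $B+1\le q$. All weights are at most $\sqrt f\le b$ in absolute value, because $r_t^2\le f$ and $v_{t+1}-1\le f$. Also $r_0^2\ge f/2$.

**Step 3: The data are nearly uninformative.** Let $\mathbb Q$ be the law in which both modules are down and $(x_o,x_{o'})$ has variances $v_0$ and correlation $r_0$. Either root can be taken as the unique source, with variance $v_0$.

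Given an up state, use the first reversal to move this source along the chosen path. At the leaf, use the second reversal to split it into two sources of variance $v_1$, and continue recursively. Each operation refactors the law of a set of vertices with no parents outside the set. It therefore preserves both the joint law and acyclicity.

At the end we have the gadget's own equations, except that its $2^h$ terminals have noise variance $v_h$ instead of $1$. So every gadget is a DAG, and its data law $\mathbb P_W$ satisfies
$$\mathrm{KL}(\mathbb P_W\|\mathbb Q)=2^{h-1}\big(v_h^{-1}-1+\log v_h\big)\le f^22^{-h}/4.\tag{11}$$

**Step 4: The prior cannot reliably detect an up state.** For a stage-$t$ module, let $\mathcal L_t$ be the likelihood ratio of its prior entries under a random up state against the down state. Let $K_t$ be the second moment of $\mathcal L_t$ under the down state.

One changed adjacency entry has second moment $(1-p)^2/p+p^2/(1-p)=\kappa$. Hence $K_t=\mathbb E\,\kappa^X$, where $X$ counts the entries changed by both of two independent random up states.

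A reversed tree edge changes two entries, and replacing a fork changes five. The two chosen paths share exactly $j<L$ edges with probability at most $B^{-j}$, and then $X=2j$. They coincide with probability $B^{-L}$. Therefore $K_h=1$ and
$$K_t\le\sum_{j<L}\vartheta^j+\vartheta^L\kappa^5K_{t+1}^2.$$
By the choice of $L$, induction gives $K_t\le K$ for every $t$, uniformly in $h$.

Define the *overlap* of two laws as one minus their total variation distance. By the Paley–Zygmund inequality, the two prior laws on a stage-$0$ module have overlap
$$\mathbb E\min(\mathcal L_0,1)\ge\tfrac12\,\mathbb P(\mathcal L_0\ge\tfrac12)\ge\frac1{8K}.$$
The entries $(o,o')$ and $(o',o)$ each have overlap $2p$ between the two signs. The overlap of product laws is at least the product of the overlaps. So the prior laws under the two signs have overlap at least $c_1:=(2p)^2/(8K)^2$.

**Step 5: Final assembly.** Take
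$$f=\min\{b^2,\ (c_1/2)\sqrt{2^h/T}\}.$$
By (11) and Pinsker's inequality, replacing the data by $T$ independent samples from $\mathbb Q$ changes the joint law of data and prior by at most $c_1/4$ in total variation, under either sign. The two joint laws thus have overlap at least $c_1/2$. A uniformly random sign can be guessed with probability at most $1-c_1/4$.

A gadget has at most $2(4B^L)^h$ vertices. Choose the largest $h$ for which this bound is at most $\sqrt d$. Then
$$2^h\ge d^\gamma/4,\qquad\gamma=\frac1{2\log_2(4B^L)}.$$
Form $W$ from $\lfloor\sqrt d\rfloor$ independent gadgets with uniform signs, leaving the remaining vertices isolated. The posterior factorizes over gadgets. So all signs are guessed correctly with probability at most $(1-c_1/4)^{\lfloor\sqrt d\rfloor}$.

An estimate with $\|\widetilde W-W\|_{\max}<r_0/2$ determines every sign. Moreover,
$$r_0/2\ge\sqrt{f/8}\ge c\min\{b,(d^\gamma/T)^{1/4}\}.$$
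The claimed bound therefore holds on average over this random $W$, and hence for some fixed $W\in\mathcal W$. This proves (b).

For (a), take $h=0$. A gadget is then a single edge, no condition on $\kappa$ is needed, and the same argument applies with $c_1=(2p)^2$. ∎
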